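# Optimal Local Computation for Entries of the Forest Matrix via Colliding Walks and Internal Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix $\mathbf\Omega=(I+L)^{-1}$ underlies forest distance, forest closeness centrality and the Friedkin–Johnsen model. Sun and Zhang showed that $O(\epsilon^{-2})$ random spanning converging forests estimate a diagonal entry to relative error $\epsilon$ on every digraph. Each forest, however, covers all $n$ nodes. We ask whether the cost of one entry can be made independent of the graph, and we determine the answer up to constant factors.

On every simple undirected graph or balanced digraph, any entry of $\mathbf\Omega$ can be estimated to additive error $\eta$ in time $O(\eta^{-4/3})$. This bound does not depend on the size, the degrees or the spectral gap. It is optimal, and deterministic algorithms need $\Theta(\eta^{-2})$ queries. For relative error $\epsilon$ on the diagonal entry of a node of degree $d$, the query complexity is $\Theta(\min\{d/\epsilon^2,(d/\epsilon)^{4/3},n^2\})$. On general digraphs it is $\Theta(\min\{n/\epsilon^2,n^2\})$, even for a node with one incoming and one outgoing arc. There, for $\epsilon\ge n^{-1/2}$, sampling whole forests is optimal even when only one entry is wanted.

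## 1 Introduction

Let $L$ be the Laplacian of a digraph with $n$ nodes. The entry $\omega_{ij}$ of $\mathbf\Omega=(I+L)^{-1}$ is the probability that $j$ is the root of $i$ in a uniform spanning converging forest [5, 22]. A forest distance involves only three entries, and the diagonal entries rank nodes by forest closeness [12, 13]. It is therefore useful to compute a few entries without processing the whole network.

The algorithm SCFV+ of Sun and Zhang [22] estimates $\omega_{ii}$ from one forest with relative variance at most $1/8$. Its number of samples is thus independent of the graph, but its time is of order $n/\epsilon^2$. Running only the first random walk of Wilson's algorithm does not remove the factor $n$. The walk from $i$ has expected length $\sum_j\omega_{ij}d_j$ [20], which is linear in $n$ for a leaf attached to a large clique.

We study whether this dependence on the rest of the graph is necessary. Our contributions are the following.

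(i) We show that the contribution of long walks to $\omega_{ij}$ can be estimated cheaply from collisions of two walks. This gives LCW, an unbiased estimator of $\omega_{ii}$ with constant relative variance and expected cost $O(1+d_i)$. It applies to undirected graphs and balanced digraphs.

(ii) We reduce the variance by growing a random cluster around each of the two query nodes. The resulting algorithm, LCW+, estimates any entry without bias, with variance at most $88/K^3$ in expected time $O(K^2)$. Additive error $\eta$ therefore costs $O(\eta^{-4/3})$ time. Neither algorithm uses preprocessing or a Laplacian solver.

(iii) We prove matching query lower bounds for both algorithms. We also prove that no local algorithm exists for general digraphs, where our lower bound matches SCFV+.

## 2 Related Work

**Global methods.** The diagonal of $\mathbf\Omega$ has been approximated with Laplacian solvers [12, 13] and with forest sampling [22]. Stored forests also support fast entry queries [23]. All these methods first spend at least linear time on the graph. Partial rooted forests [20] are cheap for randomly chosen nodes of a sparse graph, but a prescribed node still pays for a whole absorbing walk.

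**Local solvers.** Sublinear solvers for diagonally dominant systems [2, 9, 14, 18] apply to $I+L$, at a cost that depends on conditioning or on the maximum degree. For example, Feng, Li and Peng [9] obtain additive error $\eta$ with $O((1+d_{\max})\eta^{-2}\log(1/\eta))$ queries. They handle arbitrary right-hand sides in $[0,1]^n$, whereas we need only a basis vector.

**Effective resistance.** In an undirected graph, $\omega_{ii}$ is the resistance between $i$ and an added node joined to all others. Building on [6, 14], Cui, Wei and Yang [7] showed that additive error $\eta$ for the resistance between $s$ and $t$ has query complexity
$$\widetilde\Theta\big(\min\{m,\ \gamma^{-1}\eta^{-2/3},\ \gamma^{-3}\eta^{-2}/\min\{d_s,d_t\}^2\}\big),$$
where $m$ is the number of edges and $\gamma$ is a lower bound on the spectral gap. This is the closest earlier result, and it is better than ours when $\gamma$ is large. However, the augmented graph can have gap of order $1/n$. Even replacing $\gamma$ by $\eta$, as truncating the walks would suggest, gives only $\eta^{-5/3}$. Without expansion, resistances in general require $\Omega(n)$ queries [4].

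**Borrowed tools.** Correcting a local approximate solution by sampling is the bidirectional method [1, 6, 14, 17]. We also use collision counting [11], Kac's moment formula [10], randomized telescoping sums [19], length-squared sampling [24], and internal diffusion-limited aggregation [15]. Our lower bounds use 2-lifts [3] to hide bits in a graph without changing its degrees, in the spirit of [8]. The main new ingredients are the degree-free moment bounds in Lemmas 4.2, 5.1 and 5.2.

## 3 Preliminaries

### 3.1 Graphs and Query Model

Throughout, $\mathcal G=(V,E)$ is an unweighted digraph without loops or parallel arcs. It has adjacency matrix $A$, out-degrees $d_v$, degree matrix $D=\operatorname{diag}(d_v)$ and Laplacian $L=D-A$. It is *balanced* if every node has equal in-degree and out-degree. An undirected graph is a balanced digraph with two opposite arcs per edge. We write $e_v$ for a basis vector, $\|f\|$ for the Euclidean norm, and $|f|$ for the entrywise absolute value of a vector or matrix.

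A query returns a degree, or one entry of the out-neighbor or in-neighbor list of a node. Queries, arithmetic and uniform random numbers have unit cost, and sparse vectors are stored in hash tables. Our lower bounds also allow adjacency queries, and they hold even if the node set and all degrees are known. *Query complexity* means the worst-case number of queries needed for success probability $2/3$.

An algorithm with failure probability $1/8$ can be stopped at eight times its expected time bound, after which it fails with probability at most $1/4$. Taking the median of $O(\log(1/\delta))$ runs reduces this to $\delta$. We therefore state expected time bounds.

### 3.2 The Forest Matrix

For every digraph, $\mathbf\Omega$ is nonnegative and row stochastic, and [21, 22]
$$\omega_{uv}\le\omega_{vv},\qquad \frac1{1+d_v}\le\omega_{vv}\le\frac2{2+d_v}.\tag{1}$$
Balance supplies the corresponding properties of the transpose. All proofs are in the Appendix.

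**Lemma 3.1.** *If $\mathcal G$ is balanced, then $\mathbf\Omega$ is doubly stochastic, $\omega_{uv}\le 2/(2+\max\{d_u,d_v\})$, and $0\le f^\top\mathbf\Omega f\le\|f\|^2$ for every real vector $f$.*

In Sections 4 and 5, $\mathcal G$ is balanced.

## 4 Local Sampling Algorithm

### 4.1 Damped Walks

For an integer $K\ge1$, put
$$c_v=1+d_v+d_v/K,\qquad C=\operatorname{diag}(c_v),\qquad Q=C^{-1}A,$$
$$M_K=C-A=I+L+D/K,\qquad \mathbf\Omega_K=M_K^{-1}=\sum_{t\ge0}Q^tC^{-1}.$$
Then $0\le\mathbf\Omega_K\le\mathbf\Omega$ entrywise, and $\mathbf\Omega_K\to\mathbf\Omega$ as $K\to\infty$. Reversing all arcs transposes $M_K$.

In one *step* from $v$, a *$K$-walk* moves to each out-neighbor with probability $1/c_v$ and otherwise dies. The death probability is at least $\max\{1/c_v,1/(K+1)\}$, so the expected number of steps is at most $K+1$.

The *local time* $\ell_v$ is the number of visits to $v$, including the start, divided by $c_v$. For a walk started at $u$, we have $\mathbb E_u\ell_v=(\mathbf\Omega_K)_{uv}$.

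**Lemma 4.1.** *For every $K$, every node $u$ and every vector $f$,*
$$\mathbb E_u(\ell^\top f)^2\le2\sum_v\omega_{uv}\,|f_v|\,(\mathbf\Omega|f|)_v .$$
*In particular, $\mathbb E_u\ell_v^2\le8/(2+d_v)^2$.*

### 4.2 Unbiased Estimator from Collisions

Damping removes long walks. We restore them one scale at a time, using the resolvent identity
$$\mathbf\Omega_{2R}-\mathbf\Omega_R=\frac1{2R}\,\mathbf\Omega_RD\,\mathbf\Omega_{2R}.\tag{2}$$
Draw $s\in\{0,1,\dots\}$ with probability $\pi_s=2\cdot3^{-s-1}$, and set $R=2^sK$. Let $\ell$ be the local time of an $R$-walk from $i$. Let $\ell'$ be that of an independent $2R$-walk from $j$ in the reversed graph. Define
$$T_K(i,j)=\frac1{2R\,\pi_s}\sum_v d_v\,\ell_v\,\ell'_v .$$

**Lemma 4.2.** *The variable $T_K(i,j)$ has mean $\omega_{ij}-(\mathbf\Omega_K)_{ij}$ and second moment at most $24/K^2$. It can be sampled in expected time $O(K)$.*

This yields our first algorithm, LCW (local colliding walks).

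> **Algorithm 1: LCW$(i,j,l)$**
>
> 1. Set $K\leftarrow1+d_j$.
> 2. Repeat $l$ times: run a $K$-walk from $i$, and add its local time $\ell_j$ to an independent sample of $T_K(i,j)$.
> 3. Return the average of the $l$ values.

**Theorem 4.3.** *LCW is an unbiased estimator of $\omega_{ij}$. Its variance is at most $32/(l(1+d_j)^2)$, and its expected time is $O(l(1+d_j))$. For $i=j$, $\epsilon\in(0,1)$ and $l=\lceil256/\epsilon^2\rceil$, its relative error is at most $\epsilon$ with probability at least $7/8$.*

Thus $1+d_i$ replaces the factor $n$ of forest sampling. The error of LCW still decays as the inverse square root of the time spent. We improve this rate next.

## 5 Internal Aggregation for Variance Reduction

### 5.1 Sparse Approximate Solution

Call $v$ a *hub* if $d_v>K$. We seek a sparse vector $p$ whose residual $r=e_i-M_K^\top p$ is easy to sample. Residual on hubs does little harm, because their rows and columns in $\mathbf\Omega$ have entries at most $2/K$. We therefore split $r=\xi+h$, where $h\ge0$ is supported on hubs, and measure it by
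$$\sigma=\|\xi\|^2+\frac2K\|h\|_1^2 .$$

To construct $p$, we release $K$ particles from $i$, one at a time. Each performs a $K$-walk until it dies or leaves the current cluster $S$. The node at which it leaves joins $S$ unless it is a hub. The cluster has at most $K+1$ nodes, each of degree at most $K$, so all its arcs can be read in $O(K^2)$ time.

> **Algorithm 2: AGG$(\mathcal G,i,K)$**
>
> 1. If $i$ is a hub, return $(p,\xi,h)=(0,0,e_i)$.
> 2. Set $S\leftarrow\{i\}$, $\nu\leftarrow0$ and $\lambda\leftarrow0$.
> 3. Repeat $K$ times:
>    - Put a particle at $i$. While it is alive at a node $u\in S$, increase $\nu_u$ by one and take one step of the $K$-walk.
>    - If it ends alive at a non-hub $v\notin S$, set $\lambda_v\leftarrow(Q^\top\nu)_v$ and add $v$ to $S$.
> 4. For all $v\notin S$, set $\lambda_v\leftarrow(Q^\top\nu)_v$.
> 5. Set $z\leftarrow\nu-Ke_i-Q^\top\nu+\lambda$.
> 6. Set $p\leftarrow C^{-1}(\nu-z)/K$ and $r\leftarrow(\lambda-Q^\top z)/K$.
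> 7. Let $h$ be the restriction of $\lambda/K$ to hubs, and set $\xi\leftarrow r-h$. Return $(p,\xi,h)$.

The vector $z$ is the sampling noise inside the cluster. Line 6 applies one Jacobi iteration to this noise alone. This parallels the single Friedkin–Johnsen iteration that reduces the variance in [22].

**Lemma 5.1.** *AGG runs in expected time $O(K^2)$ and returns vectors with $O(K^2)$ nonzero entries. They always satisfy $e_i=M_K^\top p+\xi+h$, and $\mathbb E\sigma\le4/K$.*

### 5.2 Estimator and Analysis

Run AGG from $i$ in $\mathcal G$, and independently from $j$ in the reversed graph. Mark the second output with primes. Since $e_i=M_K^\top p+r$ and $e_j=M_Kp'+r'$,
$$(\mathbf\Omega_K)_{ij}=p_j+r^\top p'+r^\top\mathbf\Omega_Kr'.\tag{3}$$

Only the last term is unknown. Draw $u$ with probability $\xi_u^2/\|\xi\|^2$, and independently draw $\tilde u$ with probability $h_{\tilde u}/\|h\|_1$. Let $\ell$ and $\tilde\ell$ be the local times of independent $K$-walks from $u$ and $\tilde u$. Set
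$$W=\frac{\|\xi\|^2}{\xi_u}\,\ell^\top r'+\|h\|_1\,\tilde\ell^\top r',$$
omitting the first term if $\xi=0$ and the second if $h=0$.

**Lemma 5.2.** *Given the two outputs of AGG, $W$ has mean $r^\top\mathbf\Omega_Kr'$ and variance at most $4\sigma\sigma'$.*

> **Algorithm 3: LCW+$(i,j,K)$**
>
> 1. Run AGG from $i$ in $\mathcal G$, and independently from $j$ in the reversed graph.
> 2. Draw $K$ samples of $W$ and $K$ samples of $T_K(i,j)$, all with fresh randomness. Let $\overline W$ and $\overline T$ be their averages.
> 3. Return $p_j+r^\top p'+\overline W+\overline T$.

**Theorem 5.3.** *For every balanced digraph, all nodes $i,j$ and every integer $K\ge1$, LCW+ is an unbiased estimator of $\omega_{ij}$ with variance at most $88/K^3$ and expected time $O(K^2)$.*

*For $\eta\in(0,1)$ and $K=\lceil9\eta^{-2/3}\rceil$, it has additive error at most $\eta$ with probability at least $7/8$, in expected time $O(\eta^{-4/3})$.*

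By (1), taking $\eta=\epsilon/(1+d_i)$ gives relative error $\epsilon$ for $\omega_{ii}$ in time $O(((1+d_i)/\epsilon)^{4/3})$. This improves on LCW when $1+d_i\ll\epsilon^{-2}$.

### 5.3 Forest Distance and Forest Closeness

In an undirected graph, the forest distance is $\rho_{ij}=\omega_{ii}+\omega_{jj}-2\omega_{ij}$. The forest closeness of $i$ is $n/\sum_j\rho_{ij}$ [12, 13].

**Corollary 5.4.** *Let $\mathcal G$ be undirected with $n\ge4$. With probability at least $2/3$, relative error $\epsilon\in(0,1)$ can be achieved*

*(a) for $\rho_{ij}$, in time $O(((1+\min\{d_i,d_j\})/\epsilon)^{4/3})$;*

*(b) for the forest closeness of $i$, in time $O((1+d_i)/\epsilon^2)$, given $n$ and access to uniformly random nodes.*

Unlike resistance distance [4], forest distance is thus locally computable without any expansion assumption.

## 6 Matching Lower Bounds

### 6.1 Hard Instances

Let $H$ be a digraph containing a set $U$ of $k$ nodes, any two of which are joined in both directions. Fix a node $i\notin U$. Let $x$ assign a bit to each unordered pair in $U$.

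The graph $\mathcal G_x$ has two copies $v^+,v^-$ of each node $v$ of $H$. An arc $(u,v)$ within $U$ with $x_{uv}=1$ gives the arcs $(u^+,v^-)$ and $(u^-,v^+)$. Every other arc $(u,v)$ gives $(u^+,v^+)$ and $(u^-,v^-)$. Adjacency lists inherit their order from $H$. The degrees do not depend on $x$, and the answer to each query depends on at most one bit.

**Lemma 6.1.** *There are absolute constants $k_0,c_0>0$ with the following property. Suppose that $k\ge k_0$ and that, for some $\theta>0$, the forest matrix $\Psi$ of $H$ satisfies*
$$\Psi_{iu}\ge\frac1{8k},\qquad\frac\theta8\le\Psi_{ui}\le\theta\qquad\text{for all }u\in U.\tag{4}$$
*If $0<\eta\le c_0\theta$, then estimating $\omega_{i^+i^+}$ on the graphs $\mathcal G_x$ to additive error $\eta$ requires $\Omega(\min\{k^2,\,k\theta^2/\eta^2\})$ queries.*

In an undirected graph, symmetry forces $\theta$ to be of order $1/k$. In a digraph, the whole clique can drain back to $i$, so $\theta$ can be constant. This accounts for the difference between the two cases below.

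### 6.2 Query Complexity

**Theorem 6.2.** *There are absolute constants $n_0,\epsilon_0>0$ such that the following holds. Let $n\ge n_0$, $1\le d\le n/3$ and $0<\epsilon\le\epsilon_0$. Consider estimating $\omega_{ii}$ to relative error $\epsilon$ at a given node of out-degree $d$ in an $n$-node graph.*

*(a) For undirected graphs, and for balanced digraphs, the query complexity is*
$$\Theta\big(\min\{d/\epsilon^2,\ (d/\epsilon)^{4/3},\ n^2\}\big).$$

*(b) For general digraphs it is $\Theta(\min\{n/\epsilon^2,\ n^2\})$, even if $i$ has in-degree one.*

*(c) For undirected graphs, and for balanced digraphs, of unrestricted size, estimating one entry to additive error $\eta\le\epsilon_0$ has query complexity $\Theta(\eta^{-4/3})$.*

The term $n^2$ corresponds to reading the whole graph. Every other term is attained in running time as well as in queries. The exponent $4/3$ also requires randomness.

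**Theorem 6.3.** *For undirected graphs, and for balanced digraphs, of unrestricted size, the deterministic query complexity of estimating one entry to sufficiently small additive error $\eta$ is $\Theta(\eta^{-2})$.*

## 7 Conclusions

One entry of the forest matrix of an undirected graph or balanced digraph can be estimated at a cost that depends only on the additive accuracy, and the optimal exponent is $4/3$. On general digraphs, a single diagonal entry already requires the $n/\epsilon^2$ queries that SCFV+ spends on the whole diagonal, until that number reaches $n^2$.

The results are theoretical: we report no experiments and have not optimized the constants. The upper bounds rely on (1), so they do not cover arbitrary edge weights. For balanced digraphs they use in-neighbor queries. Determining the complexity without those queries is a natural next question.

## A Appendix

### A.1 Proof of Lemma 3.1

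By balance, the reversed graph has Laplacian $L^\top$ and forest matrix $\mathbf\Omega^\top$. Applying row stochasticity and (1) to both graphs gives the first two claims.

Balance also gives $y^\top Ly=\frac12\sum_{(u,v)\in E}(y_u-y_v)^2\ge0$. For $y=\mathbf\Omega f$, it follows that
$$\|y\|^2\le y^\top(I+L)y=y^\top f\le\|y\|\,\|f\|.$$
Hence $\|y\|\le\|f\|$ and $0\le f^\top\mathbf\Omega f\le\|f\|^2$. ∎

### A.2 Proof of Lemma 4.1

Let $X_0,X_1,\dots$ be the walk. Put $a_t=|f_{X_t}|/c_{X_t}$ while it is alive, and $a_t=0$ afterwards. Then
$$(\ell^\top f)^2\le2\sum_ta_t\sum_{s\ge t}a_s .$$
Given the history up to time $t$, with $X_t=v$, the inner sum has mean $(\mathbf\Omega_K|f|)_v$. Therefore
$$\mathbb E_u(\ell^\top f)^2\le2\sum_v(\mathbf\Omega_K)_{uv}|f_v|(\mathbf\Omega_K|f|)_v .$$
The first claim follows from $\mathbf\Omega_K\le\mathbf\Omega$. For $f=e_v$, the bound is $2\omega_{uv}\omega_{vv}\le8/(2+d_v)^2$ by (1). ∎

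### A.3 Proof of Lemma 4.2

Condition on $s$, and write $Z=\sum_vd_v\ell_v\ell'_v$. By independence, $\mathbb EZ=(\mathbf\Omega_RD\mathbf\Omega_{2R})_{ij}$. By (2), averaging over $s$ gives the telescoping sum
$$\mathbb ET_K(i,j)=\sum_{s\ge0}(\mathbf\Omega_{2^{s+1}K}-\mathbf\Omega_{2^sK})_{ij}=\omega_{ij}-(\mathbf\Omega_K)_{ij}.$$

For the second moment, again fix $s$, and put $f_v=d_v\ell'_v$. Lemma 4.1 in the reversed graph gives $\mathbb Ef_v^2\le8$ for every $v$. By Cauchy–Schwarz, $\mathbb E[f_vf_w]\le8$ for all $v,w$. Applying Lemma 4.1 to $\ell$, conditionally on $\ell'$, gives
$$\mathbb EZ^2\le2\sum_{v,w}\omega_{iv}\omega_{vw}\,\mathbb E[f_vf_w]\le16 .$$
Consequently,
$$\mathbb ET_K(i,j)^2\le\sum_{s\ge0}\frac4{4^sK^2\pi_s}=\frac6{K^2}\sum_{s\ge0}(3/4)^s=\frac{24}{K^2}.$$

Computing $Z$ takes expected time linear in the lengths of the two walks. The total expected time is $\sum_s\pi_s\,O(2^sK)=O(K)$. ∎

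### A.4 Proof of Theorem 4.3

The two terms of a sample are independent, and their means sum to $\omega_{ij}$. By Lemmas 4.1 and 4.2, their variances sum to at most $(8+24)/(1+d_j)^2$. Each sample takes expected time $O(1+d_j)$.

For $i=j$, (1) bounds the variance of the average by $32\omega_{ii}^2/l$. Chebyshev's inequality gives the last claim. ∎

### A.5 Proof of Lemma 5.1

If $i$ is a hub, then $\sigma=2/K$ and all claims hold. Assume that it is not.

**The identity.** Since $M_K^\top C^{-1}=I-Q^\top$, lines 5 and 6 give
$$K(M_K^\top p+r)=(I-Q^\top)(\nu-z)+\lambda-Q^\top z=\nu-Q^\top\nu+\lambda-z=Ke_i .$$

**Running time.** The particles take at most $K(K+1)$ steps in expectation. When $v$ joins $S$, we compute $\lambda_v$ by scanning its at most $K$ in-neighbors. The vector $\nu$ is supported on $S$, and by line 4 so is $z$. Lines 4–7 therefore need only a constant number of scans of the at most $K(K+1)$ arcs with tail in $S$. This also bounds the supports.

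**Martingale representation.** Number the steps of all particles consecutively. Step $t$ starts at $X_t$ and has outcome $Y_t$, which is a node or death. Let $S_t$ be the cluster just before this step, and let $\mathbb E_t$ denote expectation given the history before it. Terms indexed beyond the last step are zero. The number of steps is dominated by a sum of $K$ geometric variables, so all sums below are square integrable.

Put $w_t=e_{Y_t}$ if $Y_t\in S_t$, and $w_t=0$ otherwise. Each step either is the first step of a particle or follows an arrival inside the cluster, and each such arrival is followed by a step. Hence
$$\nu=\sum_te_{X_t}=Ke_i+\sum_tw_t.\tag{5}$$
By lines 2–4,
$$\lambda_v=\sum_tQ_{X_t,v}\,\mathbb I\{v\notin S_t\}=\sum_t\mathbb E_t\,\mathbb I\{Y_t=v,\ v\notin S_t\}.\tag{6}$$
It follows that $Q^\top\nu=\lambda+\sum_t\mathbb E_tw_t$, and so
$$z=\sum_t(w_t-\mathbb E_tw_t).$$

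Let $K_1,K_2,K_3$ be the expected numbers of particles that stop at a non-hub, stop at a hub, and die, respectively. Then $K_1+K_2+K_3=K$.

**The noise.** We have $\|Q^\top e_v\|^2=d_v/c_v^2\le1/c_v$, which is at most the probability of dying in a step from $v$. Orthogonality of martingale increments and (5) give
$$\mathbb E\|Q^\top z\|^2\le\mathbb E\sum_t\|Q^\top w_t\|^2\le\mathbb E\sum_t\|Q^\top e_{X_t}\|^2\le K_3.\tag{7}$$

**The vector $\lambda$.** Let $J_t$ be indicators, each determined by the end of step $t$, such that $\sum_tJ_t\le b$ always. Put $q_t=\mathbb E_tJ_t$. Then $\mathbb E_t\sum_{s\ge t}q_s=\mathbb E_t\sum_{s\ge t}J_s\le b$, and therefore
$$\mathbb E\Big(\sum_tq_t\Big)^2\le2\,\mathbb E\sum_tq_t\sum_{s\ge t}q_s\le2b\,\mathbb E\sum_tJ_t.\tag{8}$$

For a non-hub $v$, take $J_t=\mathbb I\{Y_t=v,\ v\notin S_t\}$. This event occurs at most once, so $b=1$. Using (6) and summing (8) over $v$ gives
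$$\mathbb E\sum_{v\text{ non-hub}}\lambda_v^2\le2K_1.\tag{9}$$
Next take $J_t=\mathbb I\{Y_t\text{ is a hub}\}$ and $b=K$. Hubs never join $S$, so (6) and (8) give
$$\mathbb E\Big(\sum_{v\text{ hub}}\lambda_v\Big)^2\le2KK_2.\tag{10}$$

The vector $K\xi$ is the non-hub part of $\lambda$ minus $Q^\top z$. Combining (7), (9) and (10),
$$\mathbb E\sigma\le\frac{2(2K_1+K_3)}{K^2}+\frac2K\cdot\frac{2KK_2}{K^2}\le\frac4K.\qquad∎$$

### A.6 Proof of Lemma 5.2

The two terms of $W$ have means $\xi^\top\mathbf\Omega_Kr'$ and $h^\top\mathbf\Omega_Kr'$, which sum to $r^\top\mathbf\Omega_Kr'$.

Put $\mathcal E=|r'|^\top\mathbf\Omega|r'|$ and $m_u=\mathbb E_u(\ell^\top r')^2$. By Lemma 4.1,
$$m_u\le2\sum_v\omega_{uv}|r'_v|(\mathbf\Omega|r'|)_v .$$
The columns of $\mathbf\Omega$ sum to one, so $\sum_um_u\le2\mathcal E$. If $u$ is a hub, then $\omega_{uv}\le2/K$ for all $v$, so $m_u\le4\mathcal E/K$. The two terms of $W$ are independent, and hence
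$$\operatorname{Var}W\le\|\xi\|^2\sum_um_u+\|h\|_1\sum_uh_um_u\le2\sigma\mathcal E .$$

Finally, $|r'|\le|\xi'|+h'$. The entries of $\mathbf\Omega$ are nonnegative, and so is its quadratic form. By Lemma 3.1,
$$\mathcal E\le2|\xi'|^\top\mathbf\Omega|\xi'|+2h'^\top\mathbf\Omega h'\le2\|\xi'\|^2+\frac4K\|h'\|_1^2=2\sigma'.\qquad∎$$

### A.7 Proof of Theorem 5.3

Condition on the two runs of AGG. By (3) and Lemmas 4.2 and 5.2, the output has conditional mean $\omega_{ij}$ and conditional variance at most $(4\sigma\sigma'+24/K^2)/K$.

The conditional mean is constant, and the two runs are independent. By Lemma 5.1, the total variance is at most
$$\frac1K\Big(4\cdot\frac4K\cdot\frac4K+\frac{24}{K^2}\Big)=\frac{88}{K^3}.$$

The two runs, the product $r^\top p'$, and prefix sums for the two sampling distributions take expected time $O(K^2)$. Each sample of $W$ then needs at most two binary searches and two $K$-walks. Thus each sample of $W$ or $T_K$ takes expected time $O(K)$, and the total is $O(K^2)$.

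For $K=\lceil9\eta^{-2/3}\rceil$, Chebyshev's inequality bounds the failure probability by $88/729<1/8$. ∎

### A.8 Proof of Corollary 5.4

For $i\ne j$, Cauchy–Schwarz in the inner product defined by $I+L$ gives
$$1=\big(e_i^\top(e_i-e_j)\big)^2\le(1+d_i)\rho_{ij}.$$
The same holds with $d_j$. For (a), it therefore suffices to estimate the three entries to additive error $\epsilon/(4+4\min\{d_i,d_j\})$, each with a small constant failure probability. Theorem 5.3 does this in the stated time.

For (b), put $\mu=\operatorname{tr}\mathbf\Omega/n$. The reciprocal of the closeness is $\omega_{ii}+\mu-2/n$. The inequality above and (1) give $\rho_{ij}\ge(\omega_{ii}+\omega_{jj})/4$. Summing over $j\ne i$ shows that the reciprocal is at least $(\omega_{ii}+\mu)/8$ when $n\ge4$. It is thus enough to estimate $\omega_{ii}$ and $\mu$ within a small constant times $\epsilon(\omega_{ii}+\mu)$. Theorem 4.3 handles $\omega_{ii}$.

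For $\mu$, draw a uniform node $v$. With probability $1/(1+d_v)$ return $(1+d_v)\cdot\mathrm{LCW}(v,v,1)$, and otherwise return $0$. This sample has mean $\mu$ and expected cost $O(1)$. Its second moment is at most
$$\frac1n\sum_v33(1+d_v)\omega_{vv}^2\le66\mu .$$
Since $(\omega_{ii}+\mu)^2\ge4\mu/(1+d_i)$, averaging $O((1+d_i)/\epsilon^2)$ samples suffices. ∎

### A.9 Proof of Lemma 6.1

Write $F(x)=\omega_{i^+i^+}(\mathcal G_x)$, and let $|x|$ be the number of ones in $x$.

**Effect of one bit.** Let $M=I+L(H)$. Let $B_x$ be the symmetric adjacency matrix of the pairs with $x_{uv}=1$. The matrix $I+L(\mathcal G_x)$ acts as $M$ on vectors $(f,f)$, and as $M+2B_x$ on vectors $(f,-f)$. With $\Psi^x=(M+2B_x)^{-1}$, this gives
$$F(x)=\tfrac12(\Psi_{ii}+\Psi^x_{ii}).$$
The matrix $M+2B_x$ differs from $M$ only in the signs of off-diagonal entries. Its Neumann series therefore gives $|\Psi^x|\le\Psi$ entrywise. Nodes of $U$ have out-degree at least $k-1$, so (1) gives $\Psi_{wu}\le2/k$ for all $u\in U$ and all $w$.

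Suppose $x'$ is obtained from $x$ by changing $x_{uv}$ from $0$ to $1$. The resolvent identity gives
$$F(x)-F(x')=\Psi^x_{iu}\Psi^{x'}_{vi}+\Psi^x_{iv}\Psi^{x'}_{ui}.\tag{11}$$
Thus changing any bit changes $F$ by at most $\Delta:=4\theta/k$.

Now let $|x|\le k/256$. We have $\Psi^x=\Psi-2\Psi B_x\Psi^x$, and $B_x$ has $2|x|$ nonzero entries. So for $u\in U$,
$$|\Psi^x_{iu}-\Psi_{iu}|\le\frac{16|x|}{k^2}\le\frac1{16k},\qquad|\Psi^x_{ui}-\Psi_{ui}|\le\frac{8|x|\theta}k\le\frac\theta{32}.$$
By (4), $\Psi^x_{iu}\ge1/(16k)$ and $\Psi^x_{ui}\ge\theta/16$. Applying (11) one bit at a time yields
$$F(x)-F(x')\ge\frac\Delta{512}\big(|x'|-|x|\big)\quad\text{whenever }x\le x'\text{ and }|x'|\le\frac k{256}.\tag{12}$$

**Two distributions.** Set
$$b=\binom k2,\qquad a=\frac k{1024},\qquad g=2^{16}\max\{\sqrt a,\ \eta/\Delta\}.$$
Since $\eta/\Delta\le c_0k/4$, we can choose an integer $k_0$ and a constant $c_0$ so that $g\le a$. Let $x$ have independent bits of mean $a/b$, and let $x'$ have independent bits of mean $(a+g)/b$. Couple them coordinatewise so that $x\le x'$.

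By the Efron–Stein inequality, a function of $b$ independent Bernoulli($q$) bits with differences at most $\Delta$ has variance at most $bq(1-q)\Delta^2$. So $F(x)$ and $F(x')$ have variance at most $2a\Delta^2$. Each is within $15\sqrt a\,\Delta$ of its mean, except with probability less than $1/100$.

Chebyshev's inequality also gives $|x'|\le4a=k/256$ except with probability $1/(2a)$, and $|x'|-|x|\ge g/2$ except with probability $4/g$. These four events hold together with positive probability. By (12),
$$\mathbb EF(x)-\mathbb EF(x')\ge\frac{g\Delta}{1024}-30\sqrt a\,\Delta>30\sqrt a\,\Delta+2\eta .$$

Compare the output of an estimation algorithm with the midpoint of the two means. Under either distribution, this identifies the distribution with probability at least $2/3-1/100>0.65$. The two laws of the transcript, including the algorithm's random choices, therefore have total variation distance at least $0.3$.

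**Information per query.** We may let each query reveal the bit on which its answer depends. Put $q'=(a+g)/b\le1/2$. Each newly revealed bit contributes Kullback–Leibler divergence at most
$$\frac{(g/b)^2}{q'(1-q')}\le\frac{2g^2}{ab}.$$
By the chain rule and Pinsker's inequality, the number of queries is at least
$$0.09\,\frac{ab}{g^2}=\Omega\big(\min\{k^2,\ k^3\Delta^2/\eta^2\}\big)=\Omega\big(\min\{k^2,\ k\theta^2/\eta^2\}\big).\qquad∎$$

### A.10 Proof of Theorem 6.2

**Upper bounds.** Reading the graph takes $O(n^2)$ queries. The other bounds in (a) and (c) follow from Theorems 4.3 and 5.3. For (b), Sun and Zhang [22] prove that SCFV+ achieves relative error $\epsilon$ at a given node with probability $1-\delta$, using $\lceil(\frac2{3\epsilon}+\frac1{4\epsilon^2})\log\frac2\delta\rceil$ forests. Each forest takes expected time $O(n)$.

**Two base graphs.** Let $k\ge\max\{d,6\}$. In both graphs below, nodes of $U$ have out-degree at most $k$. Write $w_v=\Psi_{iv}$ and $w(U)=\sum_{u\in U}w_u$. For $u\in U$, the $(i,u)$ entry of $\Psi(I+L(H))=I$ gives $(1+d_u)w_u\ge w(U)-w_u$. Hence
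$$w_u\ge\frac{w(U)}{k+2}.\tag{13}$$
Also, $w_i\le2/3$ by (1).

*The undirected graph* consists of the clique $U$ and the node $i$, which is joined to $d$ nodes of $U$. Here $w(U)\ge1/3$. Symmetry, (1) and (13) give
$$\frac1{4k}\le\Psi_{iu}=\Psi_{ui}\le\frac2k .$$
Thus (4) holds with $\theta=2/k$.

*The directed graph* consists of the clique $U$ and two nodes $i,o$. It has arcs from $i$ to $d$ nodes of $U$, from every node of $U$ to $o$, and from $o$ to $i$. Put $\theta=1/(4+3d)$. Substitution in $(I+L(H))\Psi e_i=e_i$ shows that
$$\Psi_{ii}=4\theta,\qquad\Psi_{oi}=2\theta,\qquad\Psi_{ui}=\theta\quad(u\in U).$$
Moreover, $2w_o=w(U)$, so $w(U)=\frac23(1-w_i)\ge2/9$. By (13), $w_u\ge1/(8k)$. Thus (4) holds again.

Both lifts have at most $2k+4$ nodes. Take $n_0=3k_0$. In (a) and (b) we choose $k\le n/3$ and pad the lift with isolated nodes, which does not change $\omega_{i^+i^+}$.

**Part (a).** By (1), relative error $\epsilon$ implies additive error $\eta=2\epsilon/d$. Use the undirected base graph with
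$$k=\max\Big\{k_0,\ d,\ \big\lfloor\min\{(d/\epsilon)^{2/3},\,n/3\}\big\rfloor\Big\}.$$
Then $\eta/\theta=k\epsilon/d\le\max\{k_0\epsilon,\epsilon^{1/3}\}\le c_0$ for small $\epsilon_0$. Lemma 6.1 gives the lower bound $\Omega(\min\{k^2,\ d^2/(k\epsilon^2)\})$.

The first term is $\Omega(\min\{(d/\epsilon)^{4/3},n^2\})$. Since $k\le\max\{k_0d,(d/\epsilon)^{2/3}\}$, the second is $\Omega(\min\{d/\epsilon^2,(d/\epsilon)^{4/3}\})$. This proves (a).

**Part (b).** Use the directed base graph with $k=\lfloor n/3\rfloor$. Since $F(x)\le\Psi_{ii}=4\theta$, relative error $\epsilon$ implies additive error $\eta=4\epsilon\theta\le c_0\theta$. Lemma 6.1 gives $\Omega(\min\{k^2,k/\epsilon^2\})$.

**Part (c).** Use the undirected base graph with $d=1$ and $k=\lceil\eta^{-2/3}\rceil$. For small $\eta$, we have $k\ge k_0$ and $\eta/\theta\le\eta^{1/3}\le c_0$. Lemma 6.1 gives $\Omega(\min\{k^2,1/(k\eta^2)\})=\Omega(\eta^{-4/3})$. ∎

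### A.11 Proof of Theorem 6.3

**Upper bound.** We use a push procedure that leaves some residual at every pushed node, as in the divisible sandpile [16] and the active-set method of [7]. Let $K=\lceil4/\eta\rceil$. Start with $p=0$, and maintain $r=e_i-(I+L)^\top p$. While some non-hub $v$ has $r_v>2/K$, increase $p_v$ by $1/(K(1+d_v))$. This decreases $r_v$ by $1/K$ and decreases no other residual.

Throughout, $p,r\ge0$ and $\|p\|_1+\|r\|_1=1$. Each push adds at least $1/(K(K+1))$ to $\|p\|_1$, so the process terminates. A node that has been pushed keeps residual above $1/K$, so fewer than $K$ distinct nodes are pushed. Reading their lists and their neighbors' degrees once takes $O(K^2)$ queries.

At termination, we split the sum into non-hubs and hubs and apply Lemma 3.1:
$$0\le\omega_{ij}-p_j=\sum_vr_v\omega_{vj}\le\frac2K\sum_v\omega_{vj}+\frac2K\|r\|_1\le\eta .$$

**Lower bound.** Use the undirected base graph with $d=1$ and $k=\lfloor2^{-17}/\eta\rfloor$, which is at least $256$ for small $\eta$. Here $\Delta=8/k^2$.

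Suppose a deterministic algorithm makes fewer than $\frac12\binom k2$ queries on $\mathcal G_0$. Set to one $\lfloor k/256\rfloor\ge k/512$ bits on which none of the answers depends. The output is unchanged. By (12), the entry decreases by at least $2^{-15}/k\ge4\eta$, so the algorithm fails on one of the two graphs. Hence $\Omega(k^2)=\Omega(\eta^{-2})$ queries are necessary. ∎
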